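\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\Dc}{\Delta_{\mathrm{cr}}}

\begin{document}

\title{The Weakest Queue Sets the Critical Delay in Large Logit Queueing Systems with Bounded Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers choose among parallel queues using old information, the equilibrium can lose stability once the delay reaches a critical value. Doldo, Pender and Rand showed that two nearly identical logit queues have, to first order, the critical delay of the symmetric system with averaged parameters. They left open the case of $N$ distinct queues. We show that for many queues the average must be replaced by the worst case. Apply the symmetric formula to each queue's own service rate and equilibrium gain, and let $\Dm$ be the smallest result. The critical delay is always at least $\Dm$. If the parameters per queue and $\Dm$ stay in fixed compact ranges and $N$ is large, it is at most $\Dm+C(\log N)/N$, however the queues are arranged. An explicit example, as close to symmetric as we wish, shows that the order $(\log N)/N$ cannot be improved. We also compute the first-order effect of asymmetry for every fixed $N$, and prove that no first-order formula holds uniformly in $N$.
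\end{abstract}

\section{Introduction}

Hospitals, amusement parks and data centers publish congestion information so that arrivals will spread themselves over the available servers. This information is often out of date by the time a customer acts on it. Many customers then head for the same apparently short queue, and the queue lengths oscillate \cite{Mitz}. A manager therefore needs to know how old the information may be before the equilibrium stops being stable.

Pender, Rand and Wesson \cite{PRW} studied this question in a fluid model with multinomial logit choice. The critical delay of $N$ identical queues is known in closed form \cite{NPRW}, and there are versions for other choice functions \cite{DP} and for delays between routing and service \cite{AP}. In each of these works, symmetry reduces the stability problem to a scalar equation. Doldo, Pender and Rand \cite{DPR} broke the symmetry of two queues by an amount $\epsilon$. They found that the symmetric formula remains correct up to $O(\epsilon^2)$ when it is evaluated at the averaged parameters, and they proposed $N>2$ distinct queues as the next problem.

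We determine how far this result extends. We attach to each queue the critical delay of a symmetric system with the same service rate and equilibrium gain, and call the queue with the smallest value the \emph{weakest}. The system is always at least as stable as its weakest queue. Our main result is a converse for large systems with bounded parameters. No arrangement of the other queues can raise the critical delay by more than $O((\log N)/N)$, and one arrangement achieves this order.

The lower bound uses a separating line, an idea familiar from the Gauss--Lucas theorem and from the scalable stability tests of Vinnicombe and Lestas \cite{Vin,LV}. The converse is more delicate. The characteristic roots of the system are related to those of the individual queues much as the critical points of a polynomial are related to its zeros. A zero of a \emph{random} polynomial typically has a critical point within distance of order $1/N$ \cite{Han,KS,OW}. There is no such statement for all polynomials, since every critical point of $z^N-1$ is at distance one from every zero. The same cancellation can hide unstable queues. We prove that it cannot persist over more than a short interval of delays. To our knowledge, a converse of this kind, with no randomness or genericity assumption, is new.

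\subsection{Main Contributions of Paper}

\begin{itemize}
\item For all $N$ and all parameters, we prove that the critical delay $\Delta_*$ is at least the critical delay $\Dm$ of the weakest queue.
\item For large systems with bounded parameters and bounded $\Dm$, we prove that $\Delta_*\le\Dm+C(\log N)/N$.
\item We construct nearly symmetric systems with $\Delta_*\ge\Dm+c(\log N)/N$ for all large $N$.
\item We extend the first-order formula of \cite{DPR} to each fixed $N$, and show that no such formula has an $o(\epsilon)$ error uniformly in $N$.
\end{itemize}

\subsection{Organization of Paper}

Section~\ref{s:model} sets up the model and its characteristic equation. Sections~\ref{s:lower} and~\ref{s:upper} prove the lower and upper bounds, and Section~\ref{s:ex} gives the matching example. Section~\ref{s:small} returns to small asymmetry and compares our results with the two-queue formula. Section~\ref{s:end} lists some questions that remain.

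\section{Asymmetric Model with $N$ Queues}\label{s:model}

We consider $N\ge2$ infinite-server queues whose lengths satisfy
\begin{equation}\label{model}
\dot q_j(t)=N\lambda_j\,\frac{\exp(-\theta_jq_j(t-\Delta)+\alpha_j)}{\sum_{k}\exp(-\theta_kq_k(t-\Delta)+\alpha_k)}-\mu_jq_j(t),\qquad j=1,\dots,N.
\end{equation}
Here $\lambda_j>0$ is an arrival rate, $\mu_j>0$ a service rate, $\theta_j>0$ a sensitivity and $\alpha_j\in\mathbb R$ a preference. For $N=2$ this is the model of \cite{DPR}, whose arrival rates are our $2\lambda_j$. The factor $N$ keeps the load per queue of order one. We call the system \emph{$K$-bounded} if all the numbers $\lambda_j,\mu_j,\theta_j,e^{\alpha_j}$ lie in $[1/K,K]$.

Let $p_j$ be the probability of choosing queue $j$ at an equilibrium. Then $q_j=N\lambda_jp_j/\mu_j$, and the equilibrium conditions say that, for some real $\nu$,
\begin{equation}\label{equil}
\log(Np_j)+\frac{\lambda_j\theta_j}{\mu_j}Np_j-\alpha_j=\nu\quad\text{for all }j,\qquad \sum_jp_j=1 .
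\end{equation}
The first equation makes $p_j$ a continuous increasing function of $\nu$ with range $(0,\infty)$, so there is exactly one equilibrium. We define the \emph{gain} of queue $j$ and its position in the plane by
\[
b_j=N\lambda_j\theta_jp_j,\qquad X_j=(\mu_j,b_j).
\]
Some $Np_j$ is at most one and some is at least one. In a $K$-bounded system this bounds $|\nu|$. Hence all $Np_j$ and $b_j$ lie between positive constants that depend only on $K$.

Let $v_j$ be $\theta_j$ times the deviation of $q_j$ from equilibrium. The linearized system is
\[
\dot v_j(t)=-\mu_jv_j(t)-b_j\Big(v_j(t-\Delta)-\sum_kp_kv_k(t-\Delta)\Big).
\]
Its characteristic matrix is diagonal plus rank one. With $\chi_j(s)=s+\mu_j+b_je^{-s\Delta}$, the determinant is
\begin{equation}\label{char}
\Phi_\Delta(s)=\sum_jp_j(s+\mu_j)\prod_{k\ne j}\chi_k(s)=h_\Delta(s)\prod_j\chi_j(s),
\end{equation}
where
\begin{equation}\label{hdef}
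h_\Delta(s)=\sum_jp_j\frac{s+\mu_j}{\chi_j(s)}=1-e^{-s\Delta}\sum_j\frac{p_jb_j}{\chi_j(s)} .
\end{equation}
We say that the system is \emph{stable} at $\Delta$ if all zeros of $\Phi_\Delta$ have negative real part. The \emph{critical delay} $\Delta_*\in(0,\infty]$ is the infimum of the delays at which it is not stable. The system is stable at $\Delta=0$, since $\Re h_0(s)>0$ for $\Re s\ge0$. Zeros with $\Re s\ge0$ are bounded uniformly in $\Delta$. So, by continuity of zeros, $\Phi_{\Delta_*}$ has a zero $i\omega$ with $\omega\ge0$ whenever $\Delta_*<\infty$.

A symmetric system with service rate $\mu$ and gain $b$ has critical delay
\[
\tau(\mu,b)=\frac{\arccos(-\mu/b)}{\sqrt{b^2-\mu^2}}\quad\text{if }b>\mu,\qquad \tau(\mu,b)=\infty\quad\text{otherwise};
\]
see \cite{NPRW}. This is the first delay at which $s+\mu+be^{-s\Delta}$ has an imaginary zero. We put
\[
\Dm=\min_j\tau(X_j).
\]

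We will also need the level curves of $\tau$. For $\mu,\Delta>0$, let $\Omega_\Delta(\mu)$ be the solution of $\mu=-\Omega\cot(\Omega\Delta)$ with $\pi/2<\Omega\Delta<\pi$, and let
\[
\beta_\Delta(\mu)=\sqrt{\mu^2+\Omega_\Delta(\mu)^2}.
\]
Both functions are smooth, with positive derivative in $\mu$ and negative derivative in $\Delta$. We have $\tau(\mu,\beta_\Delta(\mu))=\Delta$, and $\tau(\mu,b)>\Delta$ exactly when $b<\beta_\Delta(\mu)$.

\section{Lower Bound on the Critical Delay}\label{s:lower}

In this section we show that the system is stable as long as each of its queues is. We need two lemmas. The first places the terms of $h_\Delta(i\omega)$ that come from stable queues in one half-plane, with a margin that we will use again later.

\begin{lemma}\label{l:pos}
Let $\mu,\Delta>0$, and put
\[
\omega=\Omega_\Delta(\mu),\quad b=\beta_\Delta(\mu),\quad a=\frac{\omega^2}{\mu+\Delta b^2},\quad \ell=\frac{\mu-a}{b},\quad \gamma=1-\frac{ia}{\omega}.
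\]
Then $|\ell|<1$. Let $\mu'=\mu+x$ and $b'=b+y$ be positive, with $(x,y)\ne(0,0)$. Then $\chi=i\omega+\mu'+b'e^{-i\omega\Delta}$ equals $x+ye^{-i\omega\Delta}\neq0$, and
\begin{equation}\label{pos}
2|\chi|^2\,\Re\Big(\gamma\,\frac{i\omega+\mu'}{\chi}\Big)\ \ge\ (y-\ell x)^2+(1-\ell^2)x^2+\beta_\Delta(\mu')^2-b'^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $0<a<1/\Delta<\omega<b$ and $0<\mu<b$, so $|\ell|<1$. The identity $e^{-i\omega\Delta}=-(\mu+i\omega)/b$ gives the formula for $\chi$, and also
\[
(i\omega+\mu')\bar\chi=\mu'^2+\omega^2-\frac{b'}{b}\,(b^2+\mu x-i\omega x).
\]
The left side of \eqref{pos} is therefore
\[
2(\mu'^2+\omega^2)-2b'(b+\ell x)=(y-\ell x)^2+(1-\ell^2)x^2+(\mu'^2+\omega^2+2ax)-b'^2 .
\]
It remains to show that $\Omega_\Delta(\mu')^2\le\omega^2+2ax$. The expansion
\[
-\Omega\cot(\Omega\Delta)=-\frac1\Delta+\sum_{k\ge1}\frac{2\Delta\Omega^2}{k^2\pi^2-\Delta^2\Omega^2}
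\]
shows that $\mu$ is an increasing convex function of $\Omega^2$. Hence $\Omega_\Delta^2$ is concave. Its derivative at $\mu$ is $2a$, because $d\mu/d\Omega=(\mu+\Delta b^2)/\omega$. The tangent line inequality finishes the proof.
\end{proof}

\begin{lemma}\label{l:freq}
Suppose that $\Delta_*<\infty$, that $\Phi_{\Delta_*}(i\omega)=0$ with $\omega\ge0$, and that no $\chi_j(i\omega)$ is zero. Then $\omega=\Omega_{\Delta_*}(\mu)$ for some $\mu\in[\min_j\mu_j,\max_j\mu_j]$.
\end{lemma}

\begin{proof}
Put $w=e^{-i\omega\Delta_*}$ and $g_j=b_j/(\mu_j+i\omega)$. Then $\sum_jp_j/(1+wg_j)=0$. Conjugating gives $\sum_jp_j(1+wg_j)/|1+wg_j|^2=0$, so $-1/w$ is a convex combination of the $g_j$. This rules out $\omega=0$. It also makes $-e^{i\omega\Delta_*}$ a positive multiple of $\mu-i\omega$ for some $\mu$ in the stated interval. Thus $\mu=-\omega\cot(\omega\Delta_*)$, and $\omega\Delta_*\in(\pi/2,\pi)$ modulo $2\pi$. If $\omega\Delta_*>2\pi$, then $i\omega$ would already be a zero at the delay $\Delta_*-2\pi/\omega$, which is impossible.
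\end{proof}

\begin{theorem}\label{t:lower}
Every system of the form \eqref{model} satisfies $\Delta_*\ge\Dm$.
\end{theorem}

\begin{proof}
Suppose that $\Delta_*<\Dm$, and let $i\omega$ be a zero of $\Phi_{\Delta_*}$ with $\omega\geq 0$. No $\chi_j$ has an imaginary zero at this delay. So $h_{\Delta_*}(i\omega)=0$, and Lemma~\ref{l:freq} gives $\omega=\Omega_{\Delta_*}(\mu)$ for some $\mu>0$. Since $b_j<\beta_{\Delta_*}(\mu_j)$ for all $j$, Lemma~\ref{l:pos} gives $\Re(\gamma h_{\Delta_*}(i\omega))>0$, a contradiction.
\end{proof}

Equality holds if another queue has the same position $X_j$ as the weakest one, because $\chi_j$ then divides \eqref{char}. When the queues are distinct, the stronger ones may be able to hold the weakest in check. The next two sections measure this effect.

\section{Upper Bound on the Critical Delay}\label{s:upper}

We now show that the other queues can help very little. Past $\Dm$, the function $h_\Delta$ has a pole in the right half-plane. If it has no zero there, we prove that it must be exponentially small near the rightmost pole. We then use analytic continuation in the variable $w=e^{-s\Delta}$ to show that it cannot be that small for many delays.

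\begin{theorem}\label{t:upper}
For every $K>1$ there are constants $C$ and $N_0$ with the following property. Every $K$-bounded system with $N\ge N_0$ and $\Dm\le K$ has a characteristic root with positive real part at some delay $\Delta\le\Dm+C(\log N)/N$. In particular,
\[
\Dm\le\Delta_*\le\Dm+C\,\frac{\log N}{N}.
\]
\end{theorem}

\begin{proof}
The positive constants $c,C$ depend only on $K$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Let $d_0<1$ be a small constant and let $1/N\le d\le d_0$. Suppose that $\Phi_\Delta$ has no zero with positive real part for any $\Delta$ in
\[
I=[\Dm+d/2,\ \Dm+d].
\]
It suffices to prove that $Nd\le C\log N$. Note that $\Delta\asymp1$ on $I$.

\medskip\noindent\textbf{Step 1: Coordinates at the rightmost pole.}
For $s=\sigma+i\omega$ in the strip $0<\omega\Delta<\pi$, exactly one real pair $X_\Delta(s)=(\mu,b)$ satisfies $s+\mu+be^{-s\Delta}=0$, namely
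\[
\mu=-\sigma-\omega\cot(\omega\Delta),\qquad b=\frac{\omega e^{\sigma\Delta}}{\sin(\omega\Delta)} .
\]
The product $be^{\mu\Delta}$ does not depend on $\sigma$ and has positive derivative in $\omega$. Thus $X_\Delta$ is a diffeomorphism onto an open set, and its inverse $S_\Delta(X)$ is smooth in $(X,\Delta)$. With $(\mu,b)=X_\Delta(s)$, we have
\begin{equation}\label{chi}
\chi_j(s)=(\mu_j-\mu)+(b_j-b)e^{-s\Delta}.
\end{equation}

For $\Delta\in I$, consider the function
\[
\sigma\mapsto\max_j\big[b_je^{-\sigma\Delta}-\beta_\Delta(\mu_j+\sigma)\big],\qquad\sigma\ge0 .
\]
It is strictly decreasing, at least $cd$ at $\sigma=0$, and negative at $\sigma=\max_jb_j$. Its Lipschitz constant between these points is at most $C$. So it has a unique zero $\sigma_\Delta$, which is continuous in $\Delta$ and satisfies $cd\le\sigma_\Delta\le C$. Some index, say $j=1$, attains the maximum at $\sigma_\Delta$ for all $\Delta$ in a closed set $E\subset I$ of measure
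\begin{equation}\label{Esize}
|E|\ge\frac d{2N}\ge\frac1{2N^2}.
\end{equation}
For $\Delta\in E$, put $s_\Delta=\sigma_\Delta+i\Omega_\Delta(\mu_1+\sigma_\Delta)$. Then $X_\Delta(s_\Delta)=X_1$, and no $\chi_j$ has a zero in the strip with real part greater than $\sigma_\Delta$.

There is a constant $r_0>0$ such that the pairs $(s,\Delta)$ with $|s-s_\Delta|\le2r_0$ stay in a fixed compact subset of $\{0<\Delta\Im s<\pi\}$. On these discs $X_\Delta$ is uniformly bi-Lipschitz, and \eqref{chi} gives $|\chi_j(s)|\asymp|X_j-X_\Delta(s)|$. Let $z_j$ be the zero of $\chi_j(s_\Delta+z)$ in $|z|\le2r_0$ if there is one, and let $z_j=-2r_0$ otherwise. Put $\rho_j=|X_j-X_1|$. Then
\[
z_1=0,\qquad\Re z_j\le0,\qquad|z_j|\asymp\rho_j,\qquad|\chi_j(s_\Delta+z)|\asymp|z-z_j|\quad(|z|\le r_0).
\]
Write $h(z)=h_\Delta(s_\Delta+z)=\sum_jp_jT_j(z)$, using the first sum in \eqref{hdef}. For $|z|\le r_0$,
\begin{equation}\label{Tbound}
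|T_j(z)|\le\frac C{|z-z_j|},\qquad|T_j'(z)|\le\frac C{|z-z_j|^2}.
\end{equation}

Fix $R=cd$, with $c$ so small that $R\le\min(r_0,\sigma_\Delta/2)$ for all $\Delta\in E$. By \eqref{char} and our assumption, $1/h$ is holomorphic on $|z|\le R$ and vanishes at each $z_j$ in that disc. These $z_j$ are distinct, because a common zero of two of the $\chi_j$ is a zero of $\Phi_\Delta$.

\medskip\noindent\textbf{Step 2: $h$ is large to the right of the pole.}
We claim that, for $\Delta\in E$ and $0<r\le r_0$,
\begin{equation}\label{field}
|h(r)|\ge cA(r),\qquad\text{where}\quad A(r)=1+\sum_j\frac{p_j\,r}{(r+\rho_j)^2}.
\end{equation}
Apply Lemma~\ref{l:pos} with $\mu=\mu_1+\sigma_\Delta$, $\mu'=\mu_j+\sigma_\Delta+r$ and $b'=b_je^{-(\sigma_\Delta+r)\Delta}$. Then $\chi=\chi_j(s_\Delta+r)$, and the quotient in \eqref{pos} is $T_j(r)$. Since $\beta_\Delta(\mu')\ge b_je^{-\sigma_\Delta\Delta}$, we have $\beta_\Delta(\mu')^2-b'^2\ge cr$. In particular $(x,y)\ne(0,0)$. By compactness, $|\gamma|\le C$ and the quadratic form in \eqref{pos} is at least $c|\chi|^2$. Also $|\chi|\le C(r+\rho_j)$. Hence $\Re(\gamma T_j(r))\ge c+cr/(r+\rho_j)^2$. Summing with weights $p_j$ gives \eqref{field}. Note that $A(r)$ does not depend on $\Delta$.

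\medskip\noindent\textbf{Step 3: Having no zeros makes $h$ exponentially small.}
Fix $\Delta\in E$. For $0<r\le R$, put
\[
D(r)=|h(r)|,\qquad M(r)=1+\max_{|z|\le r}\log\frac{D(r)}{|h(z)|}\ \ge1 .
\]
Since $|r-z_j|\ge(r+|z_j|)/2$, the bounds \eqref{Tbound} and \eqref{field} give $|h'(r)|\le mD(r)/r$ for a constant $m$. Therefore $16^{-m}\le D(16r)/D(r)\le16^m$ when $16r\le R$. We claim that
\begin{equation}\label{claim}
16r\le R\ \text{ and }\ M(16r)\le16^{m+1}M(r)\quad\Longrightarrow\quad NrD(r)\le CM(r).
\end{equation}

Assume the left side, and write $D=D(r)$ and $M=M(r)$. Let $M_0\ge4$ be a constant to be chosen below. Suppose first that $M\le M_0$. The residue of $h$ at $0$ has modulus at most $C/N$. Cauchy's estimate for $(1/h)'(0)$ then gives $cN\le e^{M_0}/(rD)$, as required.

Now suppose that $M>M_0$. The function $u=\log(D/|h|)$ is subharmonic, and $u\le C_1M$ on $|z|\le16r$ for a constant $C_1$. Choose $z_*$ with $|z_*|\le r$ and $u(z_*)=M-1$. By the sub-mean value inequality, $u\ge M/2$ on a fraction at least $1/(4C_1)$ of the disc $|z-z_*|\le r$. So
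\begin{equation}\label{area}
\operatorname{area}\{|z|\le2r:\ |h(z)|\le De^{-M_0/2}\}\ge c_1r^2,
\end{equation}
where $c_1$ does not depend on $M_0$.

Let $n$ be the number of indices with $|z_j|\le5r$. Write $h=h_{\rm near}+h_{\rm far}$, where $h_{\rm near}$ collects those $n$ terms. By \eqref{Tbound},
\begin{equation}\label{near}
|h_{\rm near}(r)|\le\frac{Cn}{Nr},\qquad\int_{|z|\le2r}|h_{\rm near}|\le\frac{Cnr}N ,
\end{equation}
where the integral is with respect to area. We show that $n\ge cNrD$. By the first bound in \eqref{near}, we may assume that $|h_{\rm near}(r)|\le D/2$. Then $f(\zeta)=h_{\rm far}(r\zeta)/D$ is holomorphic on $|\zeta|<4$ and satisfies $1/2\le|f(1)|\le3/2$. By \eqref{Tbound} and \eqref{field}, it also satisfies $|f'|\le C$.

Such functions form a compact family that does not contain the zero function. Hence there is a constant $c_2>0$, independent of $M_0$, for which $\{|\zeta|\le2:|f(\zeta)|\le2c_2\}$ has area at most $c_1/2$. Choose $M_0$ so that $e^{-M_0/2}\le c_2$. By \eqref{area}, we have $|h_{\rm near}|\ge c_2D$ on a subset of $|z|\le 2r$ of area at least $c_1r^2/2$. The second bound in \eqref{near} now gives $n\ge cNrD$.

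The function $1/h$ has at least $n$ zeros within $6r$ of $z_*$. Jensen's formula on $|z-z_*|\le15r$ gives $n\log(15/6)\le C_1M$. This proves \eqref{claim}.

Next put $r_k=16^{-k}R/2$ and $F(r)=M(r)/(rD(r))$. Since $M\ge1$, there is a first $k\ge0$ with $M(r_k)\le16^{m+1}M(r_{k+1})$. At each earlier index $l$ we have $F(r_l)\ge F(r_{l+1})$. Also $M(r_{k+1})\le M(r_k)+m\log16$, so $F(r_k)\ge cF(r_{k+1})$. By \eqref{claim}, it follows that $F(R/2)\ge cN$. Using $1+\log D\le D$, we obtain
\[
\max_{|z|\le R/2}\log\frac1{|h(z)|}\ge(cNR-1)D(R/2).
\]
We may assume that $NR$ exceeds a large constant, since otherwise $Nd\le C$ and we are done. By \eqref{field}, the right side is then at least $cNRA(R)$.

We turn this maximum into an integral by a standard device (compare \cite{FS}). Let $U=\log^+(1/|h|)$, which is continuous and subharmonic. Let $\zeta$ maximize $(R-|z|)^4U(z)$ on $|z|\le R$. On the disc of radius $(R-|\zeta|)/2$ about $\zeta$ we have $U\le16U(\zeta)$, and so $U\le4U(\zeta)^{1/2}U^{1/2}$. The sub-mean value inequality on that disc gives $(R-|\zeta|)^2U(\zeta)^{1/2}\le(16/\pi)\int_{|z|\le R}U^{1/2}$. Consequently, for every $\Delta\in E$,
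\begin{equation}\label{small}
\frac1{R^2}\int_{|z|\le R}\Big(\log^+\frac1{|h|}\Big)^{1/2}\ge c\,\big(NRA(R)\big)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: $h$ cannot be this small for many delays.}
Let $\mathcal B\subset\mathbb R^2$ be a disc about $X_1$ of radius $CR$ that contains $X_\Delta(s_\Delta+z)$ for all $|z|\le R$ and $\Delta\in E$. For small $d_0$, the point $S_\Delta(X)$ is defined on $\mathcal B\times I$ and stays in a fixed compact part of the strip. Choose $(X,\Delta)$ uniformly at random in $\mathcal B\times E$, and put
\[
Y=\log^+\frac1{|h_\Delta(S_\Delta(X))|}.
\]
After a change of variables, \eqref{small} gives $\mathbb E\,Y^{1/2}\ge c(NRA(R))^{1/2}$. We will prove that
\begin{equation}\label{notsmall}
\mathbb E\,Y^{1/2}\le C\big(A(R)\log N\big)^{1/2}.
\end{equation}
Together these give $NR\le C\log N$, which proves the theorem.

We discard the null set where $X$ is one of the $X_j$, and write $(x_j,y_j)=X_j-X$. Define
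\[
H_X(w)=1-w\sum_j\frac{p_jb_j}{x_j+wy_j},\qquad w_\Delta=\overline{e^{-\Delta S_\Delta(X)}} .
\]
The function $H_X$ has real coefficients and real poles. By \eqref{hdef} and \eqref{chi}, we have $|h_\Delta(S_\Delta(X))|=|H_X(w_\Delta)|$. Moreover $\Im w_\Delta\asymp|w_\Delta|\asymp1$. For fixed $X=(\mu,b)$, implicit differentiation gives
\[
\frac{d\bar w_\Delta}{d\Delta}=-\frac{s\bar w_\Delta}{1+\Delta(s+\mu)},\qquad s=S_\Delta(X).
\]
This has modulus $\asymp1$, and the second derivative is bounded. So for small $d_0$ the map $\Delta\mapsto w_\Delta$ is uniformly bi-Lipschitz on $I$.

Fix one $\Delta_1\in E$. All the $X_j$ lie on or below the smooth curve $b=e^{\sigma_{\Delta_1}\Delta_1}\beta_{\Delta_1}(\mu+\sigma_{\Delta_1})$, which passes through $X_1$. Let $L$ be its slope there. Then $|L|\le C$, and Taylor's theorem gives
\begin{equation}\label{eta}
\eta_j:=y_j-Lx_j\le C(R+x_j^2)\qquad(X\in\mathcal B).
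\end{equation}
For $0<t\le1$, put
\[
V_t(X)=\sum_jp_jb_j\frac{t\,\eta_j^+}{x_j^2+t^2y_j^2}.
\]
We claim that $\mathbb E\,V_t\le CA(R)$. Let $C_2$ be a large constant. If $\rho_j>C_2R$ and $\eta_j>0$, then \eqref{eta} gives $|y_j|\le C(|x_j|+R)$, and hence $|x_j|\ge c\rho_j$. The $j$th fraction is then at most $C(1+R/\rho_j^2)$. If $\rho_j\le C_2R$, then $|x_j|,|y_j|\le CR$. In this case we use $\eta_j^+\le|y_j|+C|x_j|$ and
\[
\int_{\mathbb R}\frac{t|y|\,dx}{x^2+t^2y^2}=\int_{\mathbb R}\frac{t|x|\,dy}{x^2+t^2y^2}=\pi
\]
to see that the $j$th fraction has mean at most $C/R$. The claim follows. By Markov's inequality,
\begin{equation}\label{good}
V_t(X)\le\frac1{4t}\quad\text{with probability at least }1-CtA(R).
\end{equation}

Fix $X$ with $V_t(X)\le1/(4t)$, and consider on the upper half-plane the function
\[
\Psi(w)=-\frac{1+Lw}{w}H_X(w)=-\frac1w-L+\sum_jp_jb_j\frac{1+Lw}{x_j+wy_j}.
\]
Its terms satisfy
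\[
\Im\frac{1+Lw}{x_j+wy_j}=-\frac{\eta_j\Im w}{|x_j+wy_j|^2}.
\]
Let $\Psi_2$ be minus the sum of the terms with $\eta_j>0$, plus the real constant that makes $\Re\Psi_2(it)=0$. Let $\Psi_1=\Psi+\Psi_2$. Both functions have nonnegative imaginary part, and
\[
\Im\Psi_1(it)\ge1/t,\qquad\Psi_2(it)=iV_t(X).
\]
Therefore
\[
\Theta=\frac1{4t\Psi_2+i}-\frac1{4t\Psi_1+i}=\frac{4t\Psi}{(4t\Psi_1+i)(4t\Psi_2+i)}
\]
is holomorphic on the upper half-plane, with
\[
|\Theta|\le2,\qquad|\Theta(it)|\ge\tfrac12-\tfrac15,\qquad|\Theta(w_\Delta)|\le C|H_X(w_\Delta)|.
\]

Put $w_*=w_{\Delta_1}$ and $\varrho=\Im w_*/20$. For small $d_0$, all the $w_\Delta$ lie in the disc $|w-w_*|\le\varrho$. Let $2e^{-J}$ be the maximum of $|\Theta|$ on this disc. Outside the disc, the maximum principle for subharmonic functions that are bounded above gives
\[
\log\frac{|\Theta(w)|}2\le-\frac J{\log41}\,\log\Big|\frac{w-\bar w_*}{w-w_*}\Big| .
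\]
At $w=it$ the last logarithm is at least $ct$, so $J\le C/t$. This also holds trivially if $it$ is in the disc. Thus $|\Theta(w')|\ge e^{-C/t}$ at some point $w'$ of the disc.

We now use Cartan's minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}. It states that if $f$ is holomorphic on $|z|\le2er$ with $f(0)=1$, and $0<\delta<1$, then
\[
\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log\max_{|\zeta|=2er}|f(\zeta)|
\]
on $|z|\le r$, outside discs whose radii sum to at most $4\delta r$. Apply it to $f(z)=\Theta(w'+z)/\Theta(w')$ with $r=2\varrho$ and $\delta\le1/2$. Since $\Delta\mapsto w_\Delta$ is bi-Lipschitz, we get
\[
Y\le\frac Ct\log\frac1\delta
\]
for all $\Delta\in E$ outside a set of measure at most $C\delta$.

Finally, take $t=2^{-k}/A(R)$ and $\delta=2^{-k}|E|$ for $k\ge1$. With \eqref{Esize} and \eqref{good}, this gives
\[
\mathbb P\big(Y>Ck2^kA(R)\log N\big)\le C2^{-k}.
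\]
Since $\sum_k(k2^k)^{1/2}2^{-k}<\infty$, the bound \eqref{notsmall} follows.
\end{proof}

For a manager, Theorem~\ref{t:upper} reduces the stability analysis of a large system to solving \eqref{equil} and evaluating $\tau$ once per queue. It also shows that an upgrade to the strong queues matters almost only through its effect on the equilibrium gains $b_j$.

\section{An Example Attaining the Upper Bound}\label{s:ex}

The results on random polynomials might suggest that the logarithm in Theorem~\ref{t:upper} is an artifact of the proof. In this section we show that it is necessary. We place the queues at equal spacing on a circle. Inside the circle, the sum in \eqref{hdef} is exponentially close to an integral, as in the trapezoidal rule for periodic functions \cite{TW}. We then choose the preferences so that this integral cancels the constant term of \eqref{hdef} at the onset of instability.

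Fix a symmetric system with parameters $\lambda_0,\mu_0,\theta_0,\alpha_0$ and gain $b_0=\lambda_0\theta_0>\mu_0$. Put
\[
X_0=(\mu_0,b_0),\qquad\Dc=\tau(X_0),\qquad\omega_0=\sqrt{b_0^2-\mu_0^2},\qquad w_0=e^{-i\omega_0\Dc}.
\]

\begin{theorem}\label{t:ex}
For every sufficiently small $\epsilon>0$ there is $c>0$ such that the following holds for all large $N$. There is a system with all $\lambda_j=\lambda_0$, and with $(\mu_j,\theta_j,\alpha_j)=(\mu_0,\theta_0,\alpha_0)+O(\epsilon)$ uniformly in $j$ and $N$, for which $\Dm=\Dc+O(1/N)$ and
\[
\Delta_*\ge\Dm+c\,\frac{\log N}N .
\]
\end{theorem}

\begin{proof}
We identify $(\mu,b)$ with $\mu+ib$. Let $\mathcal D$ be the closed disc of radius $\epsilon$ about $X_c=X_0+\epsilon\mathbf n$, where $\mathbf n$ is the unit vector along $\nabla\tau(X_0)$. On $\mathcal D$ we have $\langle X-X_0,\mathbf n\rangle\ge|X-X_0|^2/(2\epsilon)$. For small $\epsilon$, Taylor's theorem therefore gives
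\begin{equation}\label{disc}
\tau(X)\ge\Dc+|X-X_0|^2\qquad(X\in\mathcal D).
\end{equation}
Let $\xi_j=e^{2\pi ij/N}$ and $\kappa=(w_0^{-1}+i)/2$, and define
\[
X_j=X_c+\epsilon\xi_j,\qquad p_j=\frac{\varphi(\xi_j)}{Nb_j},\qquad\varphi(\xi)=m_N+\epsilon(\bar\kappa\xi+\kappa\xi^{-1}).
\]
The real number $m_N$ is chosen so that $\sum_jp_j=1$. Then $m_N=b_0+O(\epsilon)$ and $Np_j=1+O(\epsilon)$. By \eqref{equil}, these are the equilibrium data of the system with
\[
\lambda_j=\lambda_0,\qquad\theta_j=\frac{b_j}{N\lambda_0p_j},\qquad\alpha_j=\alpha_0+\log(Np_j)+\frac{b_j}{\mu_j}-\frac{b_0}{\mu_0}.
\]

From now on $\epsilon$ is fixed, and constants may depend on it. Some $X_j$ is within $C/N$ of $X_0$, so $\Dc\le\Dm\le\Dc+C/N$. Put $\delta=\Delta_*-\Dc$. Theorem~\ref{t:upper} gives $0\le\delta\le C(\log N)/N$, and we must prove that $\delta\ge c(\log N)/N$.

We first locate the crossing. Let $i\omega$ be a zero of $\Phi_{\Delta_*}$ with $\omega\ge0$, and put $w=e^{-i\omega\Delta_*}$. If some $\chi_j(i\omega)$ vanished, then $w$ would be nonreal, and by \eqref{char} a second $\chi_k(i\omega)$ would vanish. This would force $X_j=X_k$. Hence no $\chi_j(i\omega)$ vanishes, $h_{\Delta_*}(i\omega)=0$, and Lemma~\ref{l:freq} applies. Let $X=(\mu,b)$ be the point with $\omega=\Omega_{\Delta_*}(\mu)$ and $b=\beta_{\Delta_*}(\mu)$.

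The right side of \eqref{pos} must be nonpositive for some $(\mu',b')=X_j$. For this $j$,
\[
c|X_j-X|^2\le b_j^2-\beta_{\Delta_*}(\mu_j)^2\le\beta_{\Dc}(\mu_j)^2-\beta_{\Delta_*}(\mu_j)^2\le C\delta .
\]
In particular $\tau(X_j)\le\Delta_*$, so $|X_j-X_0|^2\le\delta$ by \eqref{disc}. Since $w=-(\mu+i\sqrt{b^2-\mu^2})/b$, we conclude that
\begin{equation}\label{close}
|X-X_0|+|w-w_0|\le C\sqrt\delta .
\end{equation}

Next we evaluate $h_{\Delta_*}(i\omega)$ exactly. Write $X=X_c+\epsilon z$ and $k=(1-iw)/(1+iw)$. Since $\Im w<0$, we have $|k|<1$. Equation \eqref{chi} becomes
\[
\chi_j(i\omega)=\frac{\epsilon(1+iw)}2\big[k(\xi_j-z)+\bar\xi_j-\bar z\big]=\frac{\epsilon(1+iw)}{2\xi_j}(1-u\xi_j)(1-v\xi_j),
\]
where $u+v=\bar z+kz$ and $uv=k$. When $|z|=1$, we can take $u=\bar z$ and $v=kz$, and these are distinct. The point $X_0$ lies on the boundary of $\mathcal D$. So in a fixed neighborhood of $(X_0,w_0)$, the roots $u,v$ are distinct Lipschitz functions of $(z,w)$, with $|v|\le q$ for a constant $q<1$ and with $|u|=1$ when $|z|=1$. By \eqref{close}, we are in this neighborhood for large $N$, and $|u|\to1$.

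For $t^N\ne1$, expanding $(1-t\xi_j)^{-1}=(1-t^N)^{-1}\sum_{l=0}^{N-1}t^l\xi_j^l$ gives
\[
\frac1N\sum_j\frac{\varphi(\xi_j)}{1-t\xi_j}=m_N+\epsilon\kappa t+G(t),\qquad G(t)=\frac{t^N\varphi(1/t)}{1-t^N}.
\]
This applies to $t=u$ and $t=v$, because no $\chi_j(i\omega)$ vanishes. By partial fractions,
\[
\sum_j\frac{p_jb_j}{\chi_j(i\omega)}=\frac2{1+iw}\Big(\kappa+\frac{G(u)-G(v)}{\epsilon(u-v)}\Big).
\]
By \eqref{hdef}, this sum equals $1/w$. With our choice of $\kappa$, that equation reads
\[
G(u)-G(v)=\frac{\epsilon(u-v)}2\Big(\frac1w-\frac1{w_0}\Big).
\]
We have $|\varphi(1/u)|\ge b_0/2$ and $|u^N/(1-u^N)|\ge\frac12\min(1,|u|^N)$. Hence
\begin{equation}\label{leak}
\min(1,|u|^N)\le C\sqrt\delta+Cq^N\le CN^{-1/3}.
\end{equation}
For large $N$, this forces $1-|u|\ge c(\log N)/N$.

It remains to show that $1-|u|\le C\delta$. The equations for $u$ and $v$ give $u-\bar z=v(uz-1)$. Therefore
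\[
(1-|u|^2)(1-|z|^2)=|1-uz|^2-|u-\bar z|^2\ge0,
\]
and so $|z|\le1$. On the other hand, $\tau(X)=\Dc+\delta$ and $\partial\tau/\partial b\le-c$ near $X_0$. So $X$ is within $C\delta$ of the set $\{\tau<\Dc\}$, which is disjoint from $\mathcal D$ by \eqref{disc}. Thus $1-C\delta\le|z|\le1$, and the Lipschitz property of $u$ gives $1-|u|\le C\delta$.
\end{proof}

Theorems~\ref{t:upper} and~\ref{t:ex} show that the largest possible gain over the weakest queue is of order exactly $(\log N)/N$. This is already true in any small neighborhood of a symmetric system with $b_0>\mu_0$, and with a common arrival rate.

\section{Asymptotic Analysis for Small Asymmetry}\label{s:small}

We now return to the setting of \cite{DPR}. We perturb the symmetric system of Section~\ref{s:ex}, which has $b_0>\mu_0$, by setting
\[
(\lambda_j,\mu_j,\theta_j,\alpha_j)=(\lambda_0,\mu_0,\theta_0,\alpha_0)+\epsilon(\hat\lambda_j,\hat\mu_j,\hat\theta_j,\hat\alpha_j),
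\]
where $\epsilon>0$ and the hatted quantities lie in $[-1,1]$. Since some $Np_j\le1$ and some $Np_j\ge1$, the number $\nu$ in \eqref{equil} moves by $O(\epsilon)$. Expanding \eqref{equil} and averaging over $j$ gives $b_j=b_0+\epsilon\hat b_j+O(\epsilon^2)$, uniformly in $N$, where
\[
\frac{\hat b_j}{b_0}=\frac{\hat\lambda_j}{\lambda_0}+\frac{\hat\theta_j}{\theta_0}+\frac{e_j-\frac1N\sum_ke_k}{1+b_0/\mu_0},\qquad e_j=\hat\alpha_j-\frac{b_0}{\mu_0}\Big(\frac{\hat\lambda_j}{\lambda_0}+\frac{\hat\theta_j}{\theta_0}-\frac{\hat\mu_j}{\mu_0}\Big).
\]
We encode each perturbation in one complex number, and collect these numbers in a polynomial:
\[
\zeta_j=\frac{1+\Dc(\mu_0-i\omega_0)}{\omega_0^2}\Big(\frac{\mu_0+i\omega_0}{b_0}\,\hat b_j-\hat\mu_j\Big),\qquad Q(z)=\prod_j(z-\zeta_j).
\]

\begin{theorem}\label{t:small}
\begin{enumerate}
\item[(a)] For fixed $N$ and fixed perturbations, as $\epsilon\downarrow0$,
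\[
\Delta_*=\Dc-\epsilon\max\{\Re z:Q'(z)=0\}+o(\epsilon).
\]
\item[(b)] Uniformly over small $\epsilon$, large $N$ and all perturbations,
\[
\Delta_*=\Dc-\epsilon\max\{\Re z:Q(z)=0\}+O\Big(\epsilon^2+\frac{\log N}N\Big).
\]
\item[(c)] There are constants $c,C>0$, and perturbations for each $N$, such that $\Delta_*=\Dc+o(\epsilon)$ for every fixed $N$, but $\Delta_*\le\Dc-c\epsilon$ whenever $\epsilon$ is small and $N\ge C\epsilon^{-1}\log(1/\epsilon)$. Hence no approximation of $\Delta_*$ that is affine in $\epsilon$ has error $o(\epsilon)$ uniformly in $N$, even if its coefficients depend arbitrarily on $N$ and the perturbations.
\end{enumerate}
\end{theorem}

\begin{proof}
Differentiating $\tau$ gives $\tau(X_j)=\Dc-\epsilon\Re\zeta_j+O(\epsilon^2)$, where
\begin{equation}\label{rez}
\Re\zeta_j=\frac{\mu_0+\Dc b_0^2}{b_0\omega_0^2}\,\hat b_j-\frac{1+\mu_0\Dc}{\omega_0^2}\,\hat\mu_j .
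\end{equation}
Part (b) now follows from Theorem~\ref{t:upper}.

For (a), Theorem~\ref{t:lower} gives $\Delta_*\ge\Dc-C\epsilon$. It therefore suffices to examine $\Delta=\Dc+\epsilon\delta$ with $\delta$ in a large bounded interval. At $\epsilon=0$,
\[
\Phi_\Delta(s)=(s+\mu_0)(s+\mu_0+b_0e^{-s\Dc})^{N-1},
\]
whose only zeros in the closed right half-plane are $\pm i\omega_0$, each of order $N-1$. For small $\epsilon$, Rouch\'e's theorem shows that stability is decided by the $N-1$ zeros near $i\omega_0$. Put
\[
\Lambda=1+\Dc(\mu_0+i\omega_0),\qquad v=-i\omega_0(\mu_0+i\omega_0)/\Lambda,
\]
so that $\Re v=\omega_0^2/|\Lambda|^2>0$. Substituting $s=i\omega_0+\epsilon(v\delta+z\Re v)$ gives
\[
\chi_j(s)=\epsilon\Lambda(\Re v)(z-\zeta_j)+O(\epsilon^2).
\]
By \eqref{char}, $\epsilon^{1-N}\Phi_\Delta(s)$ converges to a nonzero multiple of $Q'(z)$, locally uniformly in $(z,\delta)$. By Hurwitz's theorem, the $N-1$ zeros have real parts $\epsilon(\Re v)(\delta+\Re z+o(1))$, where $z$ runs over the zeros of $Q'$. This proves (a).

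For (c), take $\hat\lambda_j=0$ and choose $\hat\alpha_j$ so that $e_j=0$. The map $(\hat\mu_j,\hat\theta_j)\mapsto\zeta_j$ is then a real-linear bijection onto $\mathbb C$. So for a small constant $\rho>0$ we can arrange $\zeta_j=\rho e^{2\pi ij/N}$ with all perturbations in $[-1,1]$. Then $Q(z)=z^N-\rho^N$. The maximum in (a) is $0$ and the maximum in (b) is $\rho$, which gives the two estimates. An affine approximation with error $o(\epsilon)$ must equal $\Dc$ for each $N$ by the first estimate. The second shows that its error is not uniformly $o(\epsilon)$.
\end{proof}

For $N=2$, the only zero of $Q'$ is $(\zeta_1+\zeta_2)/2$. Part (a) and \eqref{rez} then reproduce the first-order term of \cite[Theorem 4.1]{DPR} and explain why averaged parameters appear there. For any $N$, the zeros of $Q'$ have the same mean as the $\zeta_j$. So to first order, the averaged system never underestimates the critical delay.

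The effect of preferences also changes. For two queues, a small difference in preferences raises the critical delay at order $\epsilon^2$ \cite[Theorem 4.2]{DPR}. For $N\ge3$, any nonconstant perturbation of the preferences alone \emph{lowers} it at order $\epsilon$. To see this, note that the $\zeta_j$ are then real multiples of one number with positive real part, and that they sum to zero. By Rolle's theorem, the zeros of $Q'$ lie on the same line. They also sum to zero, and they cannot all vanish, because a regular $N$-gon is not contained in a line. So one of them has positive real part.

\section{Conclusion and Future Research}\label{s:end}

For two nearly identical queues, the critical delay depends to first order on the average parameters. For many queues with bounded parameters and bounded $\Dm$, it is the critical delay of the weakest queue, with a one-sided error whose worst-case order is $(\log N)/N$. Near symmetry, the limits of small $\epsilon$ and large $N$ are governed by the critical points and by the zeros of the same polynomial, and the two limits do not commute.

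Our results concern only the first loss of linear stability. We have not studied the amplitude of the oscillations that follow. The constants in Theorem~\ref{t:upper} are not explicit, and we do not know how the bound changes when the ranges of the parameters grow with $N$. It would also be useful to locate the transition between parts (a) and (b) of Theorem~\ref{t:small}. We have shown that the weakest queue determines the first-order shift once $N$ is much larger than $\epsilon^{-1}\log(1/\epsilon)$, but this may happen much earlier.

\end{document}
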